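# Tight Loss Bounds for Approximate Policy Iteration with Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate policy iteration (API) with $\pi$-bisimulation metrics merges states that are $\epsilon$-close under the current policy, evaluates the policy on the merged states, and takes a full or conservative greedy step. Kemertas and Jepson (2022) bounded its limiting loss by $O(\delta H^2+\epsilon H^3+\gamma^nH^4)$, where $H=1/(1-\gamma)$, $\delta$ is the greedy error and $n$ is the number of metric updates per iteration. We determine how far this bound can be improved. When the metric is relearned at every full step, the worst-case loss is $\Theta(\min\{H,\delta H^2+(\epsilon+\gamma^n)H^3\})$. With warm starts, it is $\Theta(\min\{H,\delta H^2+\epsilon H^3\})$ throughout the range where the earlier guarantee is informative. Our main construction shows that neither the step sizes nor the clustering rule can remove the cubic term. On a single MDP, with exact greedy steps, the loss is $\Omega(\epsilon H^3)$ at every iteration, for every sequence of step sizes and every clustering rule that merges isolated pairs of $\epsilon$-close states. Earlier lower bounds for API with aggregation were quadratic in $H$ and used full steps.

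## 1 Introduction

State aggregation reduces the cost of policy iteration by assigning one value to a group of states. Bisimulation metrics (Ferns et al., 2004; 2011) provide a criterion for forming the groups. Their on-policy version (Castro, 2020) compares states only under the current policy, so the groups must be revised as that policy changes. Kemertas and Jepson (2022) analyzed the resulting API procedure and proposed conservative policy updates to stabilize it.

Their guarantees multiply the aggregation radius by the cube of the effective horizon. This exponent comes from composing two worst-case estimates, one for evaluation under aggregation and one for error propagation in API. The composition need not be tight. The classical example for the second estimate (Bertsekas and Tsitsiklis, 1996, Example 6.4) chooses its errors freely and takes full steps. Here the errors must be produced by the metric of the current policy, and the steps may be arbitrarily small. For errors produced by aggregation, the strongest lower bounds we know are quadratic (Van Roy, 2006; Russo, 2020).

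In this paper we first reduce the error attributed to metric learning. It shrinks by a factor of the horizon for cold starts and vanishes for sufficiently accurate warm starts. We then construct a policy oscillation that no choice of step sizes can damp, and use it to match every remaining term. Next we show that the metric itself can force this oscillation, whichever clustering rule is used. We close with an eleven-state example that exhibits the cubic loss at ordinary discount factors.

## 2 Background

### 2.1 Setting

We consider finite MDPs with rewards in $[0,1]$ and discount $\gamma\in[3/4,1)$, and write $H=1/(1-\gamma)$. A policy $\pi$ has expected reward $R_\pi$, transition matrix $P_\pi$, Bellman operator $T_\pi V=R_\pi+\gamma P_\pi V$ and value function $V^\pi$. The optimality operator is $T$. Unmarked norms are sup-norms, and the *loss* of $\pi$ is $L(\pi)=\|V^*-V^\pi\|\le H$.

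Our examples have rewards in $[-1/2,1/2]$. Adding $1/2$ to all rewards changes no distance, greedy action or loss. We set $\operatorname{sgn}0=1$.

### 2.2 $\pi$-bisimulation Metrics

For $p\in[1,\infty)$ and $\zeta\ge0$, let $W_p^\zeta(d)(\mu,\nu)$ be the minimum of $(\mathbb E_\omega d^p)^{1/p}$ over couplings $\omega$ of $\mu$ and $\nu$ with $D_{\rm KL}(\omega\,\|\,\mu\otimes\nu)\le1/\zeta$. One *sweep* of metric learning applies the $\gamma$-contraction

$$\mathcal F_\pi(d)(s,s')=|R_\pi(s)-R_\pi(s')|+\gamma W_p^\zeta(d)\big(P_\pi(s),P_\pi(s')\big).$$

Its fixed point is the $\pi$-bisimulation metric (Castro, 2020; Kemertas and Jepson, 2022). For $\zeta=0$ the transport term is the $p$-Wasserstein distance, and $\mathcal F_\pi$ preserves pseudometrics.

### 2.3 Approximate Policy Iteration with $\pi$-bisimulation

**Definition 2.1 (Runs of the procedure of Kemertas and Jepson, 2022).** Iteration $k\ge0$ of a *run* has four steps.

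1. Compute $\widehat d_k=\mathcal F_{\pi_k}^{n}(0)$ (a *cold* run) or $\widehat d_k=\mathcal F_{\pi_k}^{n}(\widehat d_{k-1})$ with $\widehat d_{-1}=0$ (a *warm* run). We allow $n=\infty$, meaning the exact metric.
2. Choose a partition in which distinct states of the same cell satisfy $\widehat d_k\le2\epsilon$. Let $\Pi_k$ average a function uniformly over each cell.
3. Solve $\widetilde V_k=\Pi_kT_{\pi_k}\widetilde V_k$.
4. Choose $\pi'_k$ with $\|T_{\pi'_k}\widetilde V_k-T\widetilde V_k\|\le\delta$, and set $\pi_{k+1}=(1-\alpha_k)\pi_k+\alpha_k\pi'_k$, where $\alpha_k\in(0,1]$.

For a constant step size $\alpha$, their lemma "Generalized API($\alpha$) bounds" gives

$$\limsup_k L(\pi_k)\le H^2\limsup_k\big(\delta+2\gamma\|\widetilde V_k-V^{\pi_k}\|\big).\tag{1}$$

They deduce

$$\limsup_k L(\pi_k)\le\delta H^2+4\gamma\epsilon H^3+2\overline\alpha\gamma^{n+1}H^4\tag{2}$$

in two cases. The first is a cold run with $\alpha=\overline\alpha=1$. The second is a warm run with $\zeta=0$, $\overline\alpha\in(0,1]$ and

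$$\overline c_n:=(1+\gamma)\gamma^nH<1,\qquad \alpha=\big(\overline\alpha(1-\overline c_n)/(2H)\big)^p.\tag{3}$$

Appendix B discusses earlier lower bounds.

## 3 Theoretical Analysis

We begin by sharpening (2), and then show that the sharpened bounds are optimal up to constants. The proofs are in Appendix A.

### 3.1 The Cost of Learning the Metric

**Theorem 3.1 (Truncated metrics).** Every run satisfies $\|\widetilde V_k-V^{\pi_k}\|\le(2\epsilon+\gamma^n)H$. With a constant step size,

$$\limsup_kL(\pi_k)\le\delta H^2+2\gamma(2\epsilon+\gamma^n)H^3.$$

Define the *staleness* of a warm run by

$$\chi=\frac{\gamma^n}{1-\gamma^n}\sup_k\alpha_k,$$

and put $\chi=0$ for cold runs. The error caused by a stale metric is controlled by the change in the value function. That change is in turn controlled by the loss, so this error can be absorbed.

**Theorem 3.2 (Warm starts have no error floor).** Every warm run with a constant step size and $2\chi H^4<1$ satisfies

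$$\limsup_kL(\pi_k)\le\frac{\delta H^2+4\gamma\epsilon H^3}{1-2\chi H^4}.$$

This holds for all $n\ge1$, $p$ and $\zeta$. Under (3), we have $\overline c_n\ge\gamma^n$ and hence

$$\gamma^n\le 1/H,\qquad\chi\le\overline\alpha\gamma^n/(2H)\le H^{-2}.\tag{4}$$

If the last term of (2) is at most the trivial bound $H$, then (4) gives $\chi\le1/(4\gamma H^4)\le H^{-4}/3$. So whenever the warm version of (2) is informative, its last term can be deleted at the cost of a factor of three.

### 3.2 An Oscillation That Mixing Cannot Damp

Let $M=\begin{pmatrix}1&-2\\2&1\end{pmatrix}$. In our constructions, each coordinate of a vector $y_k$ records how the policy mixes two kinds of action.

**Definition 3.3 (Rotating sequence).** A sequence $y_k\in[-1,1]^2$ is *rotating* if $y_0=(1/5,1/5)$ and $y_{k+1}=(1-\alpha_k)y_k+\alpha_k\tau_k$, where $\tau_k\in[-1,1]^2$ and

$$\tau_{k,i}=\operatorname{sgn}(My_k)_i\quad\text{whenever }|(My_k)_i|\ge1/50.$$

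This is modeled on the cycles of fictitious play (Shapley, 1964; Gaunersdorfer and Hofbauer, 1995). The targets are unconstrained near the switching lines, which will accommodate the choices of a clustering rule.

**Lemma 3.4 (No damping).** Every rotating sequence satisfies $\|y_k\|_2\ge1/5$ for all $k$.

We next convert an oscillation of amplitude $\kappa$ into a loss of order $\kappa H$. A new state chooses between staying where it is and several exits whose values rotate. Its policy always trails the best exit. This depresses its value enough that staying, although optimal, is never greedy.

**Lemma 3.5 (Pursuit).** Let $H\ge10^4$, $0<\kappa\le1/40$ and $b_1,b_2,b_3\in[-20\kappa,-4\kappa]$. To an MDP with ten actions and marked states $x_1,x_2,x_3$, one can add a state $o$, entered from no other state and with rewards in $(0,1/2]$, that has the following property. Suppose a run satisfies, for every $k$:

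- $\pi_0$ is uniform at $o$, the set $\{o\}$ is a cell, and $\pi'_k$ is exactly greedy at $o$;
- $V^{\pi_k}(x_i)$ and $\widetilde V_k(x_i)$ are within $\kappa/1200$ of $b_i+\kappa(y_{k,i}+m_k)$ for $i=1,2,3$, where $(y_k)$ is rotating with the step sizes of the run, $y_{k,3}=0$ and $|m_k|\le1$.

Then $L(\pi_k)\ge\kappa H/400$ for all $k$.

### 3.3 Matching Lower Bounds

**Theorem 3.6 (Each term is necessary).** There is an absolute constant $c>0$ with the following property. Fix $\gamma,\epsilon,\delta,n,p,\zeta$ and one of these cases:

- **(a)** $Z=\delta H^2$, with arbitrary step sizes;
- **(b)** $Z=\epsilon H^3$, with any step sizes for which $\chi\le H^{-2}$;
- **(c)** $Z=\gamma^nH^3$, with cold starts and $\alpha_k\equiv1$.

There is an MDP on which, for each such sequence of step sizes, some run from the uniform policy has $L(\pi_k)\ge c\min\{H,Z\}$ for all $k$.

Case (a) uses at most six states. It also shows that the factor $H^2$ in (1) is optimal for every $\alpha$.

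Let $\mathcal L$ be the supremum of $\limsup_kL(\pi_k)$ over finite MDPs and runs with given parameters and constant step size $\alpha$. Theorems 3.1, 3.2 and 3.6 determine its order.

**Corollary 3.7 (Worst-case loss).** With absolute implied constants, for all $p$ and $\zeta$,

$$\mathcal L=\begin{cases}\Theta\big(\min\{H,\ \delta H^2+(\epsilon+\gamma^n)H^3\}\big)&\text{for cold runs with }\alpha=1,\\[2pt]\Theta\big(\min\{H,\ \delta H^2+\epsilon H^3\}\big)&\text{for warm runs with }\chi\le H^{-4}/3.\end{cases}$$

The second expression does not involve $\alpha$. It already applies to $\alpha=1$ when $n$ is four times the smallest value allowed by (3), since then $\gamma^n\le H^{-4}/9$. Thus full steps with four times that many sweeps match, up to a constant, the worst-case loss of every conservative setting in (3).

### 3.4 A Lower Bound for Every Clustering Rule

Theorem 3.6 chooses its own partitions, so one might hope that a sensible clustering rule does better. Some assumption on the rule is needed, because singleton cells give exact evaluation. We use a weak one.

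**Definition 3.8 (Faithful partition).** A partition is *faithful* if $\{s,s'\}$ is a cell whenever $\widehat d_k(s,s')\le\epsilon$ and every other state is more than $2\epsilon$ from both $s$ and $s'$.

Algorithm 1 of Kemertas and Jepson (2022) gives each successive medoid all unassigned states within distance $\epsilon$, so it is faithful. So is every partition with the fewest possible cells.

**Theorem 3.9 (The cubic loss is forced).** For every $p\in[1,\infty)$ there are $c_p>0$ and $H_p$ such that the following holds. For all $H\ge H_p$ and $0<\epsilon\le H^{-2}$, there is an MDP with ten actions and $O_p(H^4)$ states on which

$$L(\pi_k)\ge c_p\,\epsilon H^3\qquad\text{for all }k\ge0$$

in **every** run that

- starts from the uniform policy and uses faithful partitions;
- has $\zeta=0$, $\gamma^n\le1/4$ and $\chi\le H^{-2}$;
- has $\delta=0$, with ties resolved by a rule depending only on the set of maximizing actions.

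By (4), the conditions on the metric cover every parameter choice in (3). They also cover exact metrics with arbitrary step sizes, including decaying schedules and line searches.

The difficulty is that a small step changes the metric only slightly, so a misleading merge must be available at every intermediate policy. The MDP therefore contains frozen copies of its controlled part, one for each point of a fine grid of policies. Aggregation biases each copy up or down by $\epsilon H/2$. The metric selects the copies near the current policy, and merges transmit their biases to the greedy step.

For comparison, aggregation under the policy-independent bisimulation metric approximates $V^*$ within $2\epsilon H$ (Ferns et al., 2011). The greedy policy for that approximation loses at most $4\gamma\epsilon H^2$ (Singh and Yee, 1994). At equal radius, the on-policy procedure is therefore worse by a factor of order $H$ in the worst case.

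## 4 A Worked Example

The constants in Theorem 3.9 are very poor. For full steps, a small example displays the three factors of $H$ with a moderate constant. Take $H\ge30$, $0<\epsilon\le H^{-2}$, $p=1$, $\zeta=\delta=0$, the exact metric $d$, and any faithful rule. Set $\Delta=\gamma\epsilon H/12>2.4\epsilon$. A *unit* has five states.

| State | Reward | Next state |
|---|---|---|
| $x$ | $0$ | $x$ (action *loop*) or $u$ (action *detour*) |
| $u$ | $-\Delta$ | $x$ |
| $u'$ | $-\Delta$ | $x$ with probability $2/3$, otherwise $w$ |
| $w$ | $3\epsilon/H$ | $w$ |
| $w'$ | $3\epsilon/H+\epsilon$ | $w$ |

**First factor.** Under *loop*, we have $d(w,w')=\epsilon$, $d(x,w)=3\epsilon$, $d(x,w')=4\epsilon$ and $d(u,u')=\gamma\epsilon$. All other pairs are at least $\Delta$ apart. The cells are therefore $\{x\}$, $\{u,u'\}$ and $\{w,w'\}$. We get $\widetilde V(w)=3\epsilon+\epsilon H/2$ and

$$\widetilde V(u)=-\Delta+\gamma\widetilde V(w)/6=\gamma\epsilon/2>0=\widetilde V(x).$$

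So *detour* is greedy.

**Second factor.** Under *detour*, $V(x)=-D$, where $D=\gamma^2\epsilon H^2/(12(1+\gamma))\ge35\epsilon$. Distances dominate value differences, so $d(x,w),d(x,w')\ge D$ and $d(u,u')\ge\gamma D/3>2\epsilon$. Thus $x$ and $u$ are singletons and are evaluated exactly. Since $V(u)=-D/\gamma<V(x)$, *loop* is greedy.

**Third factor.** Take two units and raise all rewards in the second by $3\Delta$. Put $C=4\Delta H$ and add a state $o$ with three actions:

- move to the first $x$, with reward $C$;
- move to the second $x$, with reward $C-3\gamma\Delta H$;
- stay at $o$, with reward $C/H+\gamma^3D$.

Immediate rewards separate the two units and $o$ by more than $2\epsilon$. An exit is worth $C$ if its unit loops, and $C-\gamma D$ otherwise.

Start with one unit looping and the other detouring, and with $o$ exiting to the detouring unit. Staying has action value $C+\gamma^3D-\gamma^2D<C$. So $o$ switches to the looping unit just as that unit switches to *detour*, and the configuration repeats with the units exchanged. Staying forever earns $C+\gamma^3DH$. Hence

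$$L(\pi_k)\ge\gamma^3DH\ge\epsilon H^3/30\qquad\text{for all }k.$$

At $\gamma=0.99$ and $\epsilon=10^{-4}$, every policy of the run loses more than $3$, although the evaluation error never exceeds $0.02$.

## 5 Conclusion

Of the three terms in the guarantee of Kemertas and Jepson, $\delta H^2$ and $\epsilon H^3$ are optimal, and small steps improve neither. The metric-learning term has order $\gamma^nH^3$ for their cold procedure. It can be removed for their warm procedure whenever the original bound is informative.

Our lower bounds use uniform weights within cells, including on states the policy never visits. They do not address policy-dependent weights. Theorem 3.9 concerns exponents rather than practical constants, and is proved only for $\zeta=0$. The exact order of the loss for warm runs with $\chi\gg H^{-4}$ remains open.

## A Proofs and Additional Results

### A.1 Upper bounds

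Call $U$ *$d$-Lipschitz* if $|U(s)-U(s')|\le d(s,s')$ for all $s,s'$.

**Lemma A.1 (Test functions).** If $U$ is $d$-Lipschitz and $f:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $f\circ R_\pi+\gamma P_\pi U$ is $\mathcal F_\pi(d)$-Lipschitz. Consequently, for $m\le n$ and 1-Lipschitz functions $f_t$, the function $\sum_{t<m}\gamma^tP_{\pi_k}^t(f_t\circ R_{\pi_k})$ is $\widehat d_k$-Lipschitz.

*Proof.* Every coupling $\omega$ of $\mu,\nu$ satisfies $|\mu U-\nu U|\le\mathbb E_\omega d\le(\mathbb E_\omega d^p)^{1/p}$. This proves the first claim. Apply it to the last $m$ sweeps, starting with $U=0$, to get the second. For infinite $m$ or $n$, take limits. ∎

**Proof of Theorem 3.1.** Let $U_m=T_{\pi_k}^m0$ and $\widetilde U_m=(\Pi_kT_{\pi_k})^m0$. For $m\le n$, Lemma A.1 gives $\|\Pi_kU_m-U_m\|\le2\epsilon$. Hence

$$\|\widetilde U_m-U_m\|\le\gamma\|\widetilde U_{m-1}-U_{m-1}\|+2\epsilon,$$

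so $\|\widetilde U_n-U_n\|\le2\epsilon H$. Both $\widetilde V_k-\widetilde U_n$ and $V^{\pi_k}-U_n$ take values in $[0,\gamma^nH]$. This proves the first claim, and (1) gives the second. ∎

**Proof of Theorem 3.2.** For $n=\infty$ this is Theorem 3.1, so let $n$ be finite. Write $V_k=V^{\pi_k}$ and $\operatorname{sp}U=\max U-\min U$. Define $U_{-1}=0$ and $U_k=T_{\pi_k}^nU_{k-1}$. By Lemma A.1, $U_k$ is $\widehat d_k$-Lipschitz. Put

$$\Delta_k=\operatorname{sp}(U_k-V_k),\qquad e_k=\delta+2\gamma\|\widetilde V_k-V_k\|.$$

On each cell, $V_k$ varies by at most $2\epsilon+\Delta_k$. Since $\widetilde V_k-V_k=\gamma\Pi_kP_{\pi_k}(\widetilde V_k-V_k)+\Pi_kV_k-V_k$, we obtain

$$e_k\le\delta+2\gamma H(2\epsilon+\Delta_k).\tag{5}$$

Next, $V_k-e_k\le TV_k-e_k\le T_{\pi'_k}V_k\le V^*$, and

$$V_{k+1}-V_k=\alpha(I-\gamma P_{\pi_{k+1}})^{-1}(T_{\pi'_k}V_k-V_k).$$

Thus $\operatorname{sp}(V_{k+1}-V_k)\le\alpha H(L(\pi_k)+e_k)$. As $U_{k+1}-V_{k+1}=(\gamma P_{\pi_{k+1}})^n(U_k-V_{k+1})$, it follows that

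$$\Delta_{k+1}\le\gamma^n\big(\Delta_k+\alpha H(L(\pi_k)+e_k)\big).$$

All these sequences are bounded. Let $\Delta$ and $e$ be the limits superior of $\Delta_k$ and $e_k$. By (1), $\Delta\le\chi H(H^2+1)e$. Substituting into (5) and using $\gamma(H^2+1)\le H^2$ gives

$$e\le\delta+4\gamma\epsilon H+2\chi H^4e.$$

Solve for $e$ and apply (1). ∎

### A.2 Rotation and pursuit

**Proof of Lemma 3.4.** Let $\ell_1(y)=4y_1-3y_2$ and $\ell_2(y)=3y_1+4y_2$. Then

$$(My)_1=(2\ell_1-\ell_2)/5,\qquad(My)_2=(\ell_1+2\ell_2)/5.$$

We show that $\max_j|\ell_j(y_k)|\ge1$ for all $k$, which suffices by Cauchy–Schwarz. It holds at $k=0$.

Suppose $\sigma\ell_i(y_k)=\max_j|\ell_j(y_k)|\ge1$ for a sign $\sigma$. Then $\sigma(My_k)_i\ge1/5$, so $\tau_{k,i}=\sigma$. This gives $\sigma\ell_i(\tau_k)\ge4-3=1$, and by linearity $\sigma\ell_i(y_{k+1})\ge1$. ∎

**Proof of Lemma 3.5.**

*Construction.* Put $A=\gamma\kappa/12$. At $o$, one action is *stay*, which pays $A/20$ and returns to $o$. The other nine are *exits* $v\in\{-1,0,1\}^2$. Exit $v$ moves to $x_i$ with probability

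$$q_i(v)=\tfrac13+\tfrac1{12}(M^\top v)_i\quad(i=1,2),\qquad q_3(v)=1-q_1(v)-q_2(v),$$

and pays $-\gamma\sum_iq_i(v)b_i-A\|v\|_1/25$. The entries of $M^\top v$ have absolute value at most $3$, and their sum has absolute value at most $4$. So these are probabilities. All the rewards lie in $(0,1/2]$.

Fix $k$, and write $y=y_k$ and $z=My$. Whether computed from $V^{\pi_k}$ or from $\widetilde V_k$, the action value of exit $v$ is within $A/100$ of

$$\gamma\kappa\big(m_k+\tfrac{y_1+y_2}3\big)+A\phi(v),\qquad\phi(v)=\sum_{i=1}^2\big(v_iz_i-\tfrac1{25}|v_i|\big).\tag{6}$$

Since $\|z\|_1\le4$, all exit values have absolute value at most $25A$. Let $Q$ denote action values at $o$ computed from $\widetilde V_k$.

*Invariant.* We prove by induction that *stay* is never greedy and that

$$\pi_k\big(\{\text{exits }v:v_i\ne\sigma\}\mid o\big)\ge\tfrac12(1-\sigma y_{k,i})\qquad(i=1,2,\ \sigma=\pm1).\tag{7}$$

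At $k=0$ the left side is $3/5$, so (7) holds.

Assume (7) at iteration $k$, and let $\sigma_i=\operatorname{sgn}z_i$. The $i$th summand of $\phi$ has maximum $(|z_i|-1/25)_+$, and is nonpositive when $v_i\ne\sigma_i$. Therefore

$$\sum_v\pi_k(v\mid o)\big(\max\phi-\phi(v)\big)\ge\sum_i\big(|z_i|-\tfrac1{25}\big)_+\frac{1-\sigma_iy_i}2\ge\frac{\|z\|_1-\langle z,y\rangle}2-\frac2{25}.$$

Let $r=\|y\|_2$, which lies in $[1/5,\sqrt2]$ by Lemma 3.4. We have $\|z\|_1\ge\|z\|_2=\sqrt5r$ and $\langle z,y\rangle=r^2$. The concave function $\sqrt5r-r^2$ exceeds $2/5$ at both ends of this interval. Allowing for the errors in (6), we get

$$\sum_v\pi_k(v\mid o)\big(\max_{v'}Q(v')-Q(v)\big)\ge A\big(\tfrac15-\tfrac2{25}-\tfrac1{50}\big)=\frac A{10}.\tag{8}$$

Suppose *stay* were greedy, with action value $S$. Then $S\ge-25A$. Since $\{o\}$ is a cell, (8) gives

$$\widetilde V_k(o)=\sum_a\pi_k(a\mid o)Q(a)\le S-A/10.$$

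But $S=A/20+\gamma\widetilde V_k(o)$, so $S/H\le A/20-\gamma A/10\le-A/40$. This gives $S\le-250A$, a contradiction.

Now fix $i$ and $\sigma$. If some greedy exit has $v_i=\sigma$, compare it with the exit obtained by setting $v_i=0$. By (6), $\sigma z_i\ge1/25-1/50=1/50$, so $\tau_{k,i}=\sigma$. Otherwise, $\pi'_k$ puts all its mass on exits with $v_i\ne\sigma$. In either case

$$\pi'_k(\{v:v_i\ne\sigma\}\mid o)\ge\tfrac12(1-\sigma\tau_{k,i}).$$

Mixing this inequality with (7) proves (7) at $k+1$.

*Loss.* As *stay* is never greedy, its probability never exceeds $1/10$. Hence $V^{\pi_k}(o)\le26A$, whereas $V^*(o)\ge AH/20$. For $H\ge10^4$, the difference is at least $AH/25\ge\kappa H/400$. ∎

### A.3 Proof of Theorem 3.6

Here and in Section A.4, six of the ten actions have sign $\sigma(a)=+1$ and four have sign $-1$. The uniform policy thus has mean sign $1/5$.

Both sections use the following estimate. Suppose $\|y_{j+1}-y_j\|\le2\alpha_j$ for all $j$. Number the sweeps that produced $\widehat d_k$ backwards from $t=0$, and let $y^{(t)}$ be the vector $y_j$ in force at sweep $t$. Then for any fixed $g$,

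$$\sum_t\gamma^t\|y^{(t)}-g\|\le H\big(\|y_k-g\|+2\chi\big).\tag{9}$$

In a cold run this is immediate. In a warm run, use $\|y^{(t)}-y_k\|\le2\lfloor t/n\rfloor\sup_j\alpha_j$ and $\sum_{t\ge0}\gamma^t\lfloor t/n\rfloor=H\gamma^n/(1-\gamma^n)$. The same estimate holds for a single coordinate.

*Base MDP.* Assume $Z>0$. Given $\rho>0$, put $\kappa=\rho H$. There are four states $(i,\sigma)$, with $i\in\{1,2\}$ and $\sigma=\pm1$. At $(i,\sigma)$, action $a$ pays $\rho(\sigma(a)-4)$ and moves to $(i,\sigma(a))$. Set $x_i=(i,+1)$, and add an absorbing state $x_3$ with reward $-4\rho$.

We use the same action distribution at $(i,+1)$ and $(i,-1)$. If its mean sign is $y_{k,i}$, both states have value $\kappa(y_{k,i}-4)$. In each case below, we show that step 4 can be made to select any prescribed signs $\tau_{k,i}\in\{\pm1\}$. Cells that are not mentioned are singletons.

*Case (a).* Let $\rho=\min\{\delta/2,1/(40H)\}$. Evaluation is exact, and the two signs differ in action value by $2\rho\le\delta$. Either may be selected.

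*Case (b).* Let $\epsilon_0=\min\{\epsilon/2,H^{-2}/10\}$ and $\rho=\epsilon_0H/4$. For each $i$, each level $g\in H^{-2}\mathbb Z\cap[-1,1]$ and each sign, add states $s^\pm,w^\pm,\overline w^\pm$. Under every action, all three move to $w^\pm$. The first two pay $\rho(g-4)$, and the third pays $\rho(g-4)\pm2\epsilon_0$.

Always merge $w^\pm$ with $\overline w^\pm$, whose distance is $2\epsilon_0\le\epsilon$. Then

$$(T_{\pi_k}\widetilde V_k)(s^\pm)=\kappa(g-4)\pm B\tag{10}$$

with $B=\gamma\epsilon_0H$.

At iteration $k$, pick a level with $|g-y_{k,i}|\le H^{-2}$. Let $D$ be the largest distance from a state $(i,\sigma)$ to a state $s^\pm$ or $w^\pm$ of that level. A transport cost is at most the largest distance between the supports. So a sweep under $\pi_j$ replaces $D$ by at most $\rho|y_{j,i}-g|+\gamma D$. By (9),

$$\widehat d_k((i,\sigma),s^\pm)\le3\kappa H^{-2}\le\epsilon.$$

*Case (c).* Let $\epsilon_0=\min\{\gamma^n/4,H^{-2}/10\}$ and $\rho=\epsilon_0H/4$. With full steps, $y_{k,i}\in\{1/5,1,-1\}$. For each $i$ and each such level $g$, add two deterministic paths starting at states $s^\pm$. They pay $\rho(g-4)$ for $n$ steps and then enter absorbing states that pay $\rho(g-4)\pm\epsilon_0\gamma^{-n}$.

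Now (10) holds with $B=\epsilon_0H$. At the level $g=y_{k,i}$, we have $\widehat d_k((i,\sigma),s^\pm)=0$, because $n$ cold sweeps involve only the first $n$ rewards.

*Selecting the sign in (b) and (c).* At the chosen level, merge $(i,\tau_{k,i})$ with $s^+$ and $(i,-\tau_{k,i})$ with $s^-$. The error $e=\widetilde V_k-V^{\pi_k}$ satisfies

$$e(i,\pm\tau_{k,i})=\tfrac12\big(\gamma\overline e+\kappa(g-y_{k,i})\pm B\big),$$

where $\overline e$ is the same convex combination of these two errors in both equations. So the two errors differ by $B$, and each has absolute value at most $B+\kappa H^{-2}\le2\epsilon_0H$. Sign $\tau_{k,i}$ is strictly greedy, since

$$\gamma B-2\rho\ge(\gamma^2-\tfrac12)\epsilon_0H>0.$$

*Conclusion.* In all three cases, $\kappa\le1/40$ and $\kappa H\ge\min\{H,Z\}/40$.

If $H\ge10^4$, prescribe $\tau_{k,i}=\operatorname{sgn}(My_k)_i$. The errors at the marked states vanish in (a), and are at most $2\epsilon_0H\le\kappa/1200$ in (b) and (c). Add the state $o$ of Lemma 3.5, with $b_i=-4\kappa$ and $m_k=0$, and act exactly greedily there. The loss is at least $\kappa H/400$.

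If $H<10^4$, prescribe $\tau_{k,i}=-1$. Then $y_{k,1}\le1/5$, so the loss at $x_1$ is at least $4\kappa/5\ge\kappa H/12500$. ∎

### A.4 Proof of Theorem 3.9

Set

$$\eta=513^{-p},\qquad K=2\lceil1/\eta\rceil,\qquad\Lambda=20K^2\epsilon,\qquad\rho=\frac{\eta\epsilon H}{8K^2},\qquad h=\frac{128\epsilon}{\rho H}.$$

Then $h=1024K^2/(\eta H^2)\ge2\chi$. Below, "for large $H$" means beyond a threshold depending only on $p$.

**A family of reward processes.** Let $X=\{1,2,3\}\times\{\pm1\}\times(\mathbb Z/K\mathbb Z)^2$. We call the components of $x=(i,\sigma,c)$ its *mode*, *sign* and *color*.

Assign the numbers $\pm10\epsilon,\pm20\epsilon,\dots,\pm10K^2\epsilon$ bijectively as *labels* $\lambda(\sigma,c)$, so that $\sum_c\lambda(\sigma,c)=0$ for each $\sigma$. This is possible because there is an even number, $K^2$, of opposite pairs. Distinct labels differ by between $10\epsilon$ and $\Lambda$.

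Let $J$ be the $3\times3$ matrix with all entries $1/3$, and let $N=\gamma I+(1-\gamma)J$. For $\theta\in[-1,1]^3$, *process $\theta$* has reward

$$R_\theta(i,\sigma,c)=\rho(\theta_i-4i)+\lambda(\sigma,c).$$

From mode $i$, the next state has independent components: its mode is drawn from row $i$ of $N$, its sign has mean $\theta_i$, and its color is uniform.

We have $N^t=\gamma^tI+(1-\gamma^t)J$, and future labels have mean zero. With $\kappa=\rho H/(1+\gamma)$, the value function is therefore

$$V_\theta(i,\sigma,c)=\lambda(\sigma,c)+\kappa\Big(\theta_i+\frac\gamma3\sum_j\theta_j\Big)-\kappa(4i+8\gamma).\tag{11}$$

In particular, $\|V_\theta-V_{\theta'}\|\le\rho H\|\theta-\theta'\|$.

**The MDP.** Let $\mathcal G$ consist of the points $g=(hj_1,hj_2,\pm h)\in[-1,1]^3$ with integers $j_1,j_2$. Write $c(g)=(j_1,j_2)\bmod K$, and let $M$ act on the first two coordinates. There are four kinds of states.

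- *Live states* $x\in X$. Action $a$ follows process $(\sigma(a),\sigma(a),0)$ for one step, within the live states.
- *Frozen states* $(x,g)\in X\times\mathcal G$. Every action follows process $g$, within $X\times\{g\}$.
- *Shadows.* Each frozen state $(x,g)$ has a shadow with the same outgoing transitions and with its reward shifted by $\epsilon\operatorname{sgn}g_3$.
- *Bridges.* For $i\in\{1,2\}$ and $g\in\mathcal G$, bridge $(i,g)$ has as its *anchor* the live state
$$x=\big(i,\ \operatorname{sgn}(g_3)\operatorname{sgn}(Mg)_i,\ c(g)\big).$$
Under each action, its reward and transition law are the mixture of those of $x$ and $(x,g)$, with weights $1-\eta$ and $\eta$.

Each of these states inherits the mode and label of its element $x$. Mark one live state $x_i$ of each mode, and add the state $o$ of Lemma 3.5 with $b_i=-\kappa(4i+8\gamma)$.

There are $O_p(H^4)$ states. Since $\epsilon\le H^{-2}$, we have $\kappa\le1/40$, and for large $H$ all rewards lie in $[-1/2,1/2]$.

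**Step 1: the policy is described by two numbers.** Differences between action values are identical at all live states of a mode. At bridges of that mode, they are multiplied by $1-\eta$. So all these states have the same maximizing actions, and hence the same action distribution throughout the run.

Let $y_{k,i}$ be the mean sign of this distribution for $i=1,2$, and set $y_{k,3}=0$. Under $\pi_k$ the live states follow process $y_k$. Fix $k$ and write $y=y_k$.

Give each state other than $o$ an *address*: $y$ for live states, $g$ for frozen states and shadows, and $(1-\eta)y+\eta g$ for bridges.

**Step 2: which states can be merged.** For large $H$, all rewards in mode $i$ lie in

$$I_i=[\rho(-4i-3/2),\ \rho(-4i+3/2)].$$

These intervals are at least $\rho>2\epsilon$ from each other and from the positive rewards of $o$. So $o$ is a singleton, and states within distance $2\epsilon$ have the same mode.

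Let $s,s'$ have mode $i$ and addresses $\theta,\theta'$. Let $f$ be the projection of $\mathbb R$ onto $I_j$. It is 1-Lipschitz and is constant on each of the other two intervals.

For $t\ge1$, the expectation of $f\circ R_{\pi_k}$ after $t$ steps from $s$ equals $\rho(N^t)_{ij}\theta_j$ plus a quantity depending only on $i,j,t$. This uses the fact that labels have mean zero given the mode. It holds for bridges by linearity. Apply Lemma A.1 with $f_0=0$ and $f_t=f$ for $t\ge1$. Since $\gamma^n\le1/4$,

$$\widehat d_k(s,s')\ge\frac{\rho|\theta_j-\theta'_j|}3\sum_{t<n}\gamma^t(1-\gamma^t)=\rho|\theta_j-\theta'_j|\,\frac{H(1-\gamma^n)(\gamma-\gamma^n)}{3(1+\gamma)}\ge\frac{\rho H}{16}|\theta_j-\theta'_j|.$$

Thus $\widehat d_k(s,s')\le2\epsilon$ implies $\|\theta-\theta'\|\le h/4$. Comparing immediate rewards, it also implies that the labels differ by at most $4\epsilon+\rho h/4<10\epsilon$, so they are equal.

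The third coordinate of an address is $0$ for live states, $\pm\eta h$ for bridges, and $\pm h$ otherwise. Distinct grid points are at least $h$ apart. Distinct bridges with the same anchor have different pairs $(j_1,j_2)$ that are congruent modulo $K$, so their addresses are at least $\eta Kh\ge2h$ apart.

It follows that the pairs of distinct states within distance $2\epsilon$ are disjoint, and that each is one of the following:

1. a frozen state and its shadow;
2. a bridge $(i,g)$ and its anchor, with $\|g-y\|\le h/(4\eta)$.

Pairs of the first kind have distance exactly $\epsilon$, so a faithful partition merges all of them.

**Step 3: bridges with $\|g-y\|\le h$ must be merged.** For an intermediate metric $d$, let $D=\max_xd(x,(x,g))$ and $D'=\max\{D,\epsilon\}$. Live states of the same mode have the same next-state law, so their distance is at most $\Lambda$.

Consider a sweep in which the live states follow process $y'$, and let $\Delta=\|y'-g\|$. Couple the successors of $x$ and $(x,g)$ to have the same mode and color, with signs that differ with probability $q\le\Delta$. The successors are within $D'$ when their signs agree. By the triangle inequality, they are within $D'+\Lambda$ otherwise. For large $H$, the transport cost is therefore at most

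$$D'\Big(1+q\big[(1+\Lambda/D')^p-1\big]\Big)^{1/p}\le D'+q\Lambda(1+\Lambda/\epsilon)^{p-1}\le D'+\rho\Delta.$$

The first inequality uses $(1+u)^{1/p}\le1+u/p$ and $(1+u)^p-1\le pu(1+u)^{p-1}$ for $u\ge0$.

The immediate rewards differ by at most $\rho\Delta$. So the sweep replaces $(D-\epsilon)_+$ by at most $2\rho\Delta+\gamma(D-\epsilon)_+$. By (9),

$$\widehat d_k(x,(x,g))\le\epsilon+2\rho H(h+2\chi)\le513\epsilon.$$

Finally, compare the bridge with its anchor $x$. Couple their common mass $1-\eta$ identically, and couple the remainder optimally. This bounds their distance by $\eta^{1/p}\,\widehat d_k(x,(x,g))\le\epsilon$. By Step 2 the pair is isolated, so it is merged.

**Step 4: the evaluation errors.** Every frozen state is merged with its shadow, so

$$\widetilde V_k(x,g)=V_g(x)+\operatorname{sgn}(g_3)\,\epsilon H/2.$$

Put $B=\gamma\epsilon H/2$ and $\Xi=32\epsilon/\eta$. On live states, let $e=\widetilde V_k-V_y$. Let $\overline e_i$ be the common value of $\gamma P_{\pi_k}e$ in mode $i$.

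A live singleton of mode $i$ has $e(x)=\overline e_i$. If $x$ is merged with bridge $(i,g)$, averaging the two Bellman backups gives

$$e(x)=\big(1-\tfrac\eta2\big)\overline e_i+\tfrac\eta2\big(B\operatorname{sgn}g_3+\xi_x\big),\qquad\xi_x=V_g(x)-V_y(x).\tag{12}$$

By Step 2, $|\xi_x|\le\rho Hh/(4\eta)=\Xi$. Applying these equations at a state maximizing $|e|$, we get for large $H$

$$|\overline e_i|\le\|e\|\le B+\Xi\le\epsilon H.\tag{13}$$

**Step 5: the sequence $(y_k)$ is rotating.** Suppose $\sigma(My)_i\ge1/50$ for some $i\in\{1,2\}$ and sign $\sigma$. For large $H$ we have $3h/(4\eta)<1/50$. So every merged bridge $(i,g)$ has $\operatorname{sgn}(Mg)_i=\sigma$. By the choice of anchors, live states of mode $i$ and sign $\sigma$ can merge only with bridges having $g_3>0$. Those of sign $-\sigma$ can merge only with bridges having $g_3<0$.

By (12) and (13), every color $c$ satisfies

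$$e(i,\sigma,c)\ge\overline e_i-32\epsilon,\qquad e(i,-\sigma,c)\le\overline e_i+32\epsilon,$$

whether or not these states are merged.

Round $(y_1,y_2)$ towards zero onto the grid. The two resulting points of $\mathcal G$, with third coordinates $\pm h$, are within $h$ of $y$ and share a color $c^*$. By Step 3, both of their bridges in mode $i$ are merged. Then (12) gives

$$e(i,\sigma,c^*)-e(i,-\sigma,c^*)\ge\eta B-32\epsilon.$$

The average of $e(i,\sigma,c)-e(i,-\sigma,c)$ over colors is thus at least $\eta B/K^2-64\epsilon$.

By (11), the color average of $V_y(j,\sigma,c)$ does not depend on $\sigma$. At live states of mode $i$, the estimated advantage of sign $\sigma$ over sign $-\sigma$ is therefore

$$2\sigma\rho+\frac\gamma{K^2}\sum_{j,c}N_{ij}\big[e(j,\sigma,c)-e(j,-\sigma,c)\big].$$

Using $N=\gamma I+(1-\gamma)J$ and (13), this is at least

$$-2\rho+\gamma^2\Big(\frac{\eta B}{K^2}-64\epsilon\Big)-2\epsilon\ \ge\ \frac{\eta\epsilon H}{K^2}\Big(\frac{\gamma^3}2-\frac14\Big)-66\epsilon,$$

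which is positive for large $H$. Every greedy action in mode $i$ then has sign $\sigma$, as Definition 3.3 requires.

**Step 6: conclusion.** Put $m_k=\gamma(y_{k,1}+y_{k,2})/3$. By (11) and (13), both $V^{\pi_k}(x_i)$ and $\widetilde V_k(x_i)$ are within $\Lambda+\epsilon H$ of $b_i+\kappa(y_{k,i}+m_k)$. Since $\kappa\ge\eta\epsilon H^2/(16K^2)$, this error is at most $\kappa/1200$ for large $H$. Lemma 3.5 now gives

$$L(\pi_k)\ge\frac{\kappa H}{400}\ge\frac{\eta}{6400K^2}\,\epsilon H^3\qquad\text{for all }k.\qquad∎$$

## B Background: Lower Bounds for API and Aggregation

Bertsekas and Tsitsiklis (1996) showed that the quadratic amplification in (1) is attained for $\alpha=1$. Lesner and Scherrer (2013) extended this to modified and non-stationary policy iteration. Both constructions prescribe the errors. Xi and Xie (2026) obtain a cycle with quadratic amplification in fitted Q-iteration, where sampling noise supplies the errors. Mixture updates go back to Kakade and Langford (2002), and Scherrer (2014) gives upper bounds for API($\alpha$). We know of no earlier lower bound that holds for all step-size sequences.

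That averaging within cells can turn a discrepancy $\epsilon$ into a bias of order $\epsilon H$ is classical (Tsitsiklis and Van Roy, 1996). Our shadow states use this effect. For a fixed partition, Van Roy (2006) and Russo (2020) construct losses of order $\epsilon H^2$ for value and policy iteration respectively, with $\epsilon$ measuring value differences within cells. Russo also shows that on-policy weights combined with soft updates give a policy gradient method whose stationary points lose only $O(\epsilon H)$. Theorem 3.9 concerns a partition that follows the policy, with uniform weights. In that setting the loss has one more factor of $H$ than in the fixed-partition examples, and soft updates do not reduce it.
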